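# Approximating Sum-Max Graph Partitioning for Fixed $k$, with and without Fixed Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sum-max graph partitioning, a connected weighted graph is split into $k$ nonempty clusters, and each pair of clusters pays for the heaviest edge between them. We ask what it costs, in approximation ratio, to prescribe one vertex in each cluster. For every fixed $k\ge4$, we show that the best polynomial-time ratio with fixed vertices is exactly $2-\frac3k$, unless $\mathcal P=\mathcal{NP}$. The algorithm allows arbitrary nonnegative integer weights, and the lower bound holds for unit weights. Without fixed vertices, we obtain ratio $1.99$ for every fixed $k$, and ratio $\frac32$ for unit weights. Hence, unless $\mathcal P=\mathcal{NP}$, fixing vertices makes the problem strictly harder to approximate when $k>300$, and already when $k\ge7$ in the unweighted case.

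## 1 Introduction

### 1.1 Description of the Problem

Watrigant, Bougeret, Giroudeau and König [13] introduced the following problem. We write $[k]=\{1,\dots,k\}$ and $n=|V|$, and an empty maximum is $0$.

> SUM-MAX GRAPH PARTITIONING
> **Input:** a connected graph $G=(V,E)$, weights $w:E\to\mathbb N$, an integer $k\le n$
> **Output:** a surjection $h:V\to[k]$, whose fibres are the clusters
> **Goal:** minimize $val(h)=\sum_{i<j}M(i,j)$, where $M(i,j)=\max\{w(uv): uv\in E,\ h(u)=i,\ h(v)=j\}$

We call $M$ the *pattern* of $h$. In the *unweighted* version, all weights are $1$. In the version *with fixed vertices*, the input also contains distinct vertices $v_1,\dots,v_k$, and we require $h(v_i)=i$. Unless stated otherwise, $k$ is a constant.

By enumerating $v_1,\dots,v_k$, any ratio achieved with fixed vertices is also achieved without them. We ask how good a ratio this strategy can give, and whether one can do better.

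### 1.2 Related Work

It is shown in [13] that the problem is polynomial for $k=3$, and that the version with fixed vertices is $\mathcal{NP}$-hard for each $k\ge4$. The latter result is close to the hardness of retraction to reflexive cycles [6]. Its proof separates cost $k$ from cost $k+1$, so it only excludes ratios below $1+\frac1k$. The same paper proves that a greedy algorithm has ratio at most $k/2$, and that this is tight for that algorithm. The journal version [14] gives stronger inapproximability when $k$ is part of the input. It also uses sparsest subgraphs to obtain constant ratios for the unweighted problem, in exponential time on general graphs. For arbitrary weights, we know of no published ratio for fixed $k$ that stays bounded as $k$ grows.

Several of our tools come from elsewhere. The reduction in Section 2 follows the framework of Barto, Bulín, Krokhin and Opršal [2]. It decodes labels from winding numbers, an idea of Krokhin, Opršal, Wrochna and Živný [8] that was given a discrete form by Beikmohammadi and Bulatov [3]. Rounding arc-consistent lists by a set function is classical in constraint satisfaction [5, 7]. Our analysis of this rounding uses the pointers of Borůvka's algorithm [4] and a random choice resembling the one used in tree contraction [10]. The count $2\nu-3$ in Section 4.3 is that of Laman's rigid graphs [9].

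### 1.3 Our Contributions

For every fixed $k\ge4$, we prove the following.

- With fixed vertices:
  - no ratio below $2-\frac3k$ is achievable in polynomial time unless $\mathcal P=\mathcal{NP}$, even for unit weights (Theorem 1);
  - ratio $2-\frac3k$ is achievable for arbitrary weights (Theorem 2).
- Without fixed vertices:
  - ratio $\min\{2-\frac3k,\,1.99\}$ is achievable for arbitrary weights (Theorems 2 and 3);
  - ratio $\frac32$ is achievable for unit weights (Theorem 4).

All the algorithms are deterministic, and their running times are polynomials whose degree depends on $k$. Section 2 contains the lower bound. Sections 3 and 4 contain the algorithms with and without fixed vertices.

## 2 Hardness of Approximation with Fixed Vertices

**Lemma 1.** *Let $H$ be a graph on $k\ge4$ vertices with a Hamiltonian cycle and at most $2k-4$ edges. There is an antisymmetric integer function $\varphi$ on the oriented edges of $H$ whose sum is zero around every triangle and nonzero around the cycle.*

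*Proof.* Otherwise, by linear algebra, the oriented cycle is a rational combination of oriented triangles. Group the triangles into the classes generated by the relation of sharing an edge. Different classes use disjoint sets of edges. The contribution of each class is therefore a circulation supported on the cycle, that is, a multiple of the cycle. Some class has a nonzero contribution, and so covers all $k$ vertices.

List the triangles of this class so that each one after the first shares an edge with an earlier one. The first has three edges, and each further vertex brings two new edges. Thus $H$ has at least $2k-3$ edges, a contradiction. □

**Theorem 1.** *Fix $k\ge4$. For the unweighted problem with fixed vertices, it is $\mathcal{NP}$-hard to distinguish optimum at most $k$ from optimum at least $2k-3$.*

*Proof.* We reduce from the following problem. For every $\varepsilon>0$, it is $\mathcal{NP}$-hard for some fixed finite alphabets $\Sigma,\Sigma'$ [1, 11].

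> GAP LABEL COVER
> **Input:** a bipartite graph, with a map $\pi_{xy}:\Sigma\to\Sigma'$ on each edge $xy$ ($x$ on the left)
> **Question:** Is there a labelling $\sigma$ with $\pi_{xy}(\sigma(x))=\sigma(y)$ on all edges, or does every labelling satisfy at most a fraction $\varepsilon$ of them?

Index the clusters by $\mathbb Z_k$, and let $\Sigma_x$ be the alphabet of a vertex $x$ on either side. Create a vertex $(x,z)$ for each $z\in\mathbb Z_k^{\Sigma_x}$. Join distinct vertices $(x,z)$ and $(x,z')$ when all coordinates of $z-z'$ lie in $\{-1,0,1\}$. Then make two kinds of identifications:

- for each edge $xy$ and each $z\in\mathbb Z_k^{\Sigma'}$, identify $(y,z)$ with $(x,z\circ\pi_{xy})$;
- for each $i$, identify all vertices $(x,(i,\dots,i))$ into the fixed vertex $v_i$.

Delete loops and parallel edges. The resulting graph is connected and has polynomial size.

Suppose that $\sigma$ satisfies all edges. Then $h(x,z)=z(\sigma(x))$ respects the identifications, sends $v_i$ to $i$, and has cost $k$. In particular, two fixed vertices can be identified only for a negative instance. If this happens, we output the complete graph on $k$ vertices instead, whose cost is $\binom k2\ge 2k-3$.

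Conversely, let $h$ have cost at most $2k-4$. The graph $H$ of adjacent clusters contains the cycle $0,1,\dots,k-1$. Take $\varphi$ from Lemma 1 and put $\varphi(i,i)=0$. There are finitely many possible graphs $H$, so we may assume $|\varphi|\le B$, where $B$ depends only on $k$. The *value* of a walk is the sum of $\varphi$ along its image under $h$. For $S\subseteq\Sigma_x$, let $\gamma_x(S)$ be the value of the closed walk $(x,s\mathbf 1_S)$, $s=0,\dots,k$. Then
$$|\gamma_x(S)|\le kB,\qquad \gamma_x(\Sigma_x)\ne0,\qquad \gamma_y(\{b\})=\gamma_x(\pi_{xy}^{-1}(b)).$$

We claim that $\gamma_x(S)=\sum_{a\in S}\gamma_x(\{a\})$. Each box $z+\{0,1\}^{\Sigma_x}$ is a clique, so the value of a walk inside it depends only on its ends. We may therefore split each step $\mathbf 1_S$ into unit steps, and exchange consecutive unit steps in different coordinates. Sorting the steps by coordinate proves the claim.

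Hence $S_x=\{a:\gamma_x(\{a\})\neq0\}$ is nonempty. It has at most $2kB$ elements, as one sees by summing the positive and the negative terms separately. Moreover, $S_y\subseteq\pi_{xy}(S_x)$. Choosing each $\sigma(x)$ independently and uniformly in $S_x$ satisfies each edge with probability at least $1/(2kB)$. Taking $\varepsilon<1/(2kB)$ completes the proof. □

## 3 An Optimal Approximation Algorithm with Fixed Vertices

### 3.1 Presentation of the Algorithm

For a pattern $M$ and an integer $t\ge1$, the *level graph* $H_t$ has vertex set $[k]$ and the edges $ij$ with $M(i,j)\ge t$. If $M$ is the pattern of $h$, then
$$val(h)=\sum_{t\ge1}|E(H_t)|.\tag{1}$$
We write $N[\cdot]$ for closed neighbourhoods. Nonempty sets $A,B\subseteq[k]$ are *compatible* at level $t$ if $A\subseteq N[B]$ and $B\subseteq N[A]$ in $H_t$.

Given lists $L(v)\subseteq[k]$, *propagation* repeatedly deletes $i$ from $L(u)$ when some edge $uv$ of weight $t\geq 1$ has $i\notin N[L(v)]$ in $H_t$. This takes polynomial time. If $M$ is the pattern of $h$ and $h(v)\in L(v)$ for all $v$, then no value $h(v)$ is ever deleted. At the end, the two lists on any edge of weight at least $t$ are compatible at level $t$.

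**Algorithm 1**

```
for each pattern M with entries in {0} ∪ w(E) do
  set L(v_i) = {i} for each i, and L(v) = [k] for all other v
  propagate, and skip M if some list becomes empty
  for each map f from nonempty subsets of [k] to [k] with f({i}) = i do
    record the partition v ↦ f(L(v))
return the cheapest recorded partition
```

For fixed $k$, the running time is $n^{O(k^2)}$.

### 3.2 Analysis of the Algorithm

**Notations.** Let $k\ge3$, and let $M$ be the pattern of an optimal solution. Sort the pairs of $[k]$ by non-increasing $M$, breaking ties once and for all. Let $\{i,p(i)\}$ be the first pair containing $i$. Every cycle of the map $p$ has length two. The pairs $\{i,p(i)\}$ thus form a forest, and each of its trees contains exactly one *mutual pair* $\{x,y\}$, with $p(x)=y$ and $p(y)=x$.

The *centre* of a mutual pair is its element that belongs to the first pair with exactly one end in $\{x,y\}$. Put $r(u)=u$ if $u$ is a centre, and $r(u)=p(u)$ otherwise.

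A set $D\subseteq[k]$ of *donors* is *admissible* if it meets every mutual pair and $p(a)\notin D$ for all $a\in D$. Given such a set and a *root* $r\in[k]$, call a set *regular* if it is a singleton or has the form $\{a,p(a)\}$ with $a\in D\setminus\{r\}$. Define $f$ on regular sets by
$$f(\{i\})=i,\qquad f(\{a,p(a)\})=p(a),$$
and put $f(A)=r$ for all other sets $A$.

Fix a level $t$. An *extra edge* is an edge of the level-$t$ graph of $f\circ L$ that is not in $H_t$. Let $C$ be a component of $H_t$ with $c\ge2$ vertices and $e$ edges, and put $\mu=e-c+1$. Every $i\in C$ is adjacent to $p(i)$.

A *conflict* is a pair $\{b,b'\}$ of distinct non-adjacent vertices for which there are donors $a,a'$ with
$$p(a)=b,\qquad p(a')=b',\qquad ab',\,a'b\in E(H_t).$$
We call $a$ and $a'$ *witnesses* at $b$ and $b'$, respectively. They give a 4-cycle $aba'b'$. Let $q$ be the number of conflicts in $C$, and let $\ell$ be the number of its leaves that are donors. Put
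$$X(C)=c-\ell+q.$$

**Preliminaries.** We show that $X(C)$ bounds the number of extra edges, that a random root saves a fraction $3/k$ of this bound, and that $X(C)\le e$ on average.

**Lemma 2.** *Every extra edge is either a pair $rx$, where $x$ is neither isolated nor a donor leaf, or a conflict that has witnesses different from $r$.*

*Proof.* Let $A,B$ be compatible, with $b=f(A)$ and $b'=f(B)$ distinct and non-adjacent. At least one of the two sets is regular.

Suppose that both are. Since $b\in N[B]\setminus N[b']$, we have $B=\{a',b'\}$ with $b\in N[a']$. Likewise, $A=\{a,b\}$ with $b'\in N[a]$. The vertices $a,a'$ lie in $D\setminus\{r\}$, while $b,b'\notin D$. So $\{b,b'\}$ is a conflict with witnesses $a,a'$.

Suppose now that $B$ is not regular, so that $b'=r$. If $b$ were isolated, all elements of $A$ would be isolated, and $B\subseteq A$. If $b$ were a donor leaf, we would have $A=\{b\}$ and $B\subseteq\{b,p(b)\}$. In either case $B$ would be regular. □

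We charge an extra edge to the component containing $x$, or to the one containing the conflict. For every root, $C$ is charged at most $X(C)$ edges.

**Lemma 3.** *Let $D$ be admissible. Summed over the roots $r(u)$, $u\in[k]$, the number of edges charged to $C$ is at most $(k-3)X(C)$.*

*Proof.* First let $C=\{x,y\}$ with $x\in D$. Then $X(C)=1$, and the only possible charge is $ry$ with $r\notin C$. If $p(a)=y$ for some $a\ne x$, the three values $u=x,y,a$ give a root in $C$, and hence no charge. Otherwise, every regular set mapped to $y$ lies in $C$. So does every set compatible with it, and there is never a charge.

Now let $c\ge3$. For $u\in C$, the vertex $r(u)$ lies in $N[u]$ and has degree at least two. Indeed, it is either a centre, or adjacent to the two distinct vertices $u$ and $p^2(u)$. For $r\in C$, let

- $m_r$ be the number of $u\in C$ with $r(u)=r$;
- $\lambda_r$ be the number of donor leaves adjacent to $r$;
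- $d_r$ be the number of its other neighbours;
- $q_r$ be the number of conflicts containing $r$.

Then $\lambda_r\le m_r\le\lambda_r+d_r+1$, $\sum_r m_r=c$ and $\sum_r\lambda_r=\ell$.

Compared with the bound $X(C)$, a root $r=r(u)$ with $u\in C$ saves $1+d_r+q_r$. This is because $r$ and its neighbours need no extra edge to $r$, and the conflicts containing $r$ were counted twice. It also saves every conflict whose only witness at one of its ends is $r$. Let $W$ be the total of these last savings over $u\in C$. The total saving is at least
$$3(c-\ell)+\sum_{r\in C}T_r+W,\qquad\text{where } T_r=m_r(d_r+q_r-2)+3\lambda_r .$$
It remains to prove that $\sum_r T_r+W\ge3q$.

Every $T_r$ is nonnegative. This is clear if $m_r=0$ or $d_r\ge2$. Otherwise, $d_r+\lambda_r\ge2$. For $d_r=1$ we get $T_r\ge2\lambda_r-2\ge0$, and for $d_r=0$ we get $T_r\ge\lambda_r-2\ge0$.

Consider a vertex $b$ with $q_b\ge1$.

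- Suppose that every witness at $b$ is a centre. Then the only one is $a=p(b)$, and $r(a)=r(b)=a$. The values $u=a,b$ each save all conflicts containing $b$, which contributes $2q_b$ to $W$. Different vertices $b$ use different values of $u$.
- Suppose that some witness $a$ at $b$ is not a centre. Then $m_b\ge1$. Also $d_b\ge q_b+1$, since $b$ is adjacent to $a$ and to a witness at the other end of each of its conflicts. Hence $T_b\ge2q_b-1$. If equality holds, these are all the neighbours of $b$, and $m_b=1$. Then $b$ is not a centre either, so $p(b)\ne a$. Consequently, $p^2(b)=b'$ for some conflict $\{b,b'\}$.

No conflict satisfies both $p^2(b)=b'$ and $p^2(b')=b$, since $p$ has no cycle of length four. So the equality case occurs at most $q$ times, and $\sum_r T_r+W\ge2\sum_bq_b-q=3q$. □

**Lemma 4.** *There is a random admissible set $D$ such that $\mathbb E\,X(C)\le e$ for every component $C$ with at least two vertices of every level graph.*

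*Proof.* Let $F$ be the spanning tree built by Kruskal's algorithm from our order on the pairs. It contains all pairs $\{i,p(i)\}$, and it spans every component of every level graph. Colour $[k]$ with two colours so that an edge of $F$ is bichromatic exactly when it has the form $\{i,p(i)\}$. Let $D$ be a uniformly random colour class, subject to the following correction.

Call a tree of $p$ *exceptional* if it contains vertices $x_1,\dots,x_4$, with $p(x_s)=x_{s+1}$ for $s\le3$, such that the cycle $x_1x_2x_3x_4$ is a whole component of some level graph. The edges of this cycle appear in the order $x_3x_4,\ x_2x_3,\ x_1x_2,\ x_1x_4$. Thus $\{x_3,x_4\}$ is the mutual pair of the tree. The cycle is unique, because components of level graphs are nested or disjoint. In each exceptional tree, we make $x_4$ the only donor. The set $D$ is admissible.

We must show that $\mathbb E(q-\ell)\le\mu-1$. Choose a cycle $aba'b'$ for each conflict, and call $ab'$ and $a'b$ its *cross edges*. The edge $ab'$ determines the conflict $\{p(a),b'\}$ and belongs to no other chosen cycle. The chosen cycles are therefore independent in the cycle space, and $q\le\mu$.

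Suppose that $C$ meets an exceptional tree. Then $C$ contains its mutual pair. If $C$ is a proper subgraph of the exceptional cycle, then $\mu=0$ and $x_4$ is a donor leaf, which suffices. Otherwise, $C$ contains that cycle. Its edge $x_1x_2$ has no donor end, so it lies in no chosen cycle, and $q\le\mu-1$.

We may now assume that $D\cap C$ is a random colour class of $C$. If $\mu=0$, then $q=0$ and $C$ has at least two leaves, so $\mathbb E\,\ell\ge1$. If $q\le\mu-1$ for both colour classes, there is nothing to prove.

Assume therefore that $q=\mu\ge1$ for one class. Each chosen cycle has an edge outside $F$, necessarily a cross edge, and $C$ has only $\mu$ edges outside $F$. So each chosen cycle has exactly one such edge, say $ab'$, and all such edges are used. The edge $a'b$ lies in $F$ and is bichromatic, which forces $p(b)=a'$. Hence every edge of $C$ outside $F$ joins a donor $a$ to $p^3(a)$.

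We claim that the other class has no conflict. Suppose that it has one, with cycle $xyx'y'$, where $p(x)=y$ and $p(x')=y'$. If $xy'\in F$, then $x=p(y')$. Otherwise, $x=p^3(y')$, because $y'$ is a donor for the first class. Similarly, $x'$ is $p(y)$ or $p^3(y)$. So $p$ has a cycle through four distinct vertices, which is impossible.

Thus $\mathbb E\,q=\mu/2$, which suffices if $\mu\ge2$. If $\mu=1$, then $C$ is larger than its 4-cycle, as it meets no exceptional tree. So $C$ has a leaf, and $\mathbb E\,\ell\ge\frac12$. □

**Proof of the Approximation Ratio.**

**Theorem 2.** *For every fixed $k\ge3$, Algorithm 1 is a $(2-\frac3k)$-approximation for the weighted problem with fixed vertices.*

*Proof.* Choose $D$ as in Lemma 4, and take the root $r(u)$ for an independent uniform $u\in[k]$. By Lemmas 2–4, the expected number of extra edges at level $t$ is at most $(1-\frac3k)|E(H_t)|$. By (1), the expected cost is at most $2-\frac3k$ times the optimum. Algorithm 1 records every outcome. □

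**Corollary 1.** *For every fixed $k\ge4$, unless $\mathcal P=\mathcal{NP}$, the best polynomial-time ratio with fixed vertices is $2-\frac3k$, in both the weighted and the unweighted case.*

## 4 Better Ratios without Fixed Vertices

When no vertex is prescribed, a cluster may be rebuilt around a vertex whose list is still ambiguous. The edges at such a vertex are compatible with two different rows of the pattern, which makes the new cluster cheap.

### 4.1 Presentation of the Algorithm

We first describe a construction guided by an optimal solution $h$ with pattern $M$. Choose $v_i\in h^{-1}(i)$ for each $i$, and compute the lists of Algorithm 1. Define a digraph $\Gamma$ on $[k]$ with an arc $i\to a$ whenever $a\ne i$ and some vertex $v$ has $h(v)=i$ and $a\in L(v)$. We allow two kinds of *moves*, each followed by propagation.

- **Fix.** Choose $K\subseteq[k]$ and a threshold $\tau$. Take a component $P$ of the graph formed by the vertices with $L(v)\subseteq K$ and the edges of weight at least $\tau$ between them. Provided that $P\subseteq h^{-1}(i)$, set all lists in $P$ to $\{i\}$.
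- **Prune.** Choose $K\subseteq[k]$ with no outgoing arc. Delete the elements of $K$ from every list not contained in $K$.

Both moves preserve $h(v)\in L(v)$, and neither creates an arc. While some sequence of at most $k$ moves removes an arc, perform it. After at most $k^3$ moves, the lists are *stable*: no $k$ further moves change $\Gamma$.

Pruning $K$ removes all arcs entering $K$. Hence, for stable lists, there are no arcs between different strong components of $\Gamma$. We call these components *classes*. Each list lies within one class.

Call the classes with at most four elements, and their elements, *closed*. Let $O$ be the union of the other classes, and put
$$U=h^{-1}(O)=\{v:L(v)\subseteq O\},\qquad Q_t=H_t[O].$$
A *twin pair* is a two-vertex component of some $Q_t$. Distinct twin pairs are disjoint.

For $i\in O$, let $\sigma_i$ be the least $t\ge1$ for which some out-neighbour of $i$ in $\Gamma$ lies outside the component of $i$ in $Q_t$. Choose such an out-neighbour $i'$, and let $Y_i$ be its component in $Q_{\sigma_i}$.

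Given a linear order $\prec$ on $[k]$, we build three partitions. They use a temporary additional cluster $*$.

- **Partition $h_1$.** Send $v$ to $\min_\prec L(v)$ if $L(v)$ is a singleton or lies in a closed class. Otherwise, send $v$ to $*$.
- **Partition $h_2$.** Do the same, but also use the minimum when $L(v)$ is a twin pair.
- **Partition $h_3$.** Process the elements $i\in O$ in the order $\prec$. By stability, some $u_i\in h^{-1}(i)$ still has $i'$ in its list. Let $P_i(\tau)$ be the component of $u_i$ in $G[U]$ restricted to edges of weight at least $\tau$. Let $\tau_i$ be the least $\tau\ge\sigma_i$ with $P_i(\tau)\subseteq h^{-1}(i)$, and fix $P_i=P_i(\tau_i)$. At the end, send each $P_i$ to $i$, the rest of $U$ to $*$, and every other vertex to the minimum of its final list.

In each partition, the clusters $1,\dots,k$ are nonempty. We finally merge $*$ into cluster $1$, which does not increase the cost.

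**Algorithm 2** enumerates $M$, the vertices $v_i$, the classes, the order $\prec$, and all descriptions of at most $k^3+k$ moves. It tries every point of the sequence as the stable one, and builds the three partitions. It skips the tests involving $h$, discards infeasible outcomes, and returns the cheapest partition found. A move is specified by a subset of $[k]$, a label, a vertex and one of at most $|E|+1$ relevant thresholds. For fixed $k$, the running time is thus $n^{O(k^3)}$.

### 4.2 Analysis of the Algorithm

**Notations.** Let $\prec$ be uniformly random, and fix a level $t$. We bound the expected numbers of edges in the level-$t$ graphs of $h_1,h_2,h_3$, before $*$ is merged. The objects $\sigma_i$, $i'$ and $Y_i$ do not depend on $\prec$.

**Preliminaries.** We treat in turn the edges with two, one and no closed ends.

**Lemma 5.** *For each of $h_1,h_2,h_3$, the expected number of edges with two closed ends is at most $\frac74$ times their number in $H_t$.*

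*Proof.* Let $A,B$ be compatible, with $x=\min A$ and $y=\min B$ distinct and non-adjacent.

Suppose that $x$ and $y$ lie in the same class, with $x\prec y$. Then $x$ has a neighbour $z\in B$, and $x\prec y\prec z$. For a given edge inside a class, the expected number of elements of the class between its ends is at most $\frac23$. So the ratio inside a class is at most $\frac53$.

Now consider two different classes joined by $s$ edges, and let $d_x$ denote the degree of $x$ in this bipartite graph. A new edge $xy$ requires $x$ to have a neighbour after $y$, and $y$ to have a neighbour after $x$. These events are independent, so the probability is at most
$$\frac{d_x}{d_x+1}\cdot\frac{d_y}{d_y+1}\le\frac12\Big(\frac{d_x}{d_x+1}\Big)^2+\frac12\Big(\frac{d_y}{d_y+1}\Big)^2.$$
The vertex $x$ has at most $4-d_x$ non-neighbours in the other class, and $(4-d)\big(\frac d{d+1}\big)^2\le\frac34d$ for $d=0,\dots,4$. Summing gives at most $\frac34s$ new edges in expectation. □

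**Lemma 6.** *Let $j$ be closed, with $d$ neighbours in $O$. Consider the expected number of edges from $j$ to $O\cup\{*\}$. If $d\ne1$, it is at most $\frac{15}8d$ for each partition. If $d=1$, it is at most $\frac74$, $\frac{17}8$ and $2$ for $h_1$, $h_2$ and $h_3$, respectively.*

*Proof.* Such an edge comes from compatible lists $A$ and $B\subseteq O$ with $j=\min A$. So there is none if $d=0$. If $B$ is a singleton, the edge belongs to $H_t$. The vertices of each $P_i$ end up with list $\{i\}$. Hence the only possible new edge for $h_1$ and $h_3$ is the one from $j$ to $*$.

If $B$ contains a non-neighbour of $j$, then $A\neq\{j\}$, so $j$ is not last in its class. This has probability at most $\frac34$. For $d=1$, it bounds the probability of the edge from $j$ to $*$ in $h_1$ and $h_2$.

Any other new edge of $h_2$ has the form $jx$, where $\{x,y\}$ is a twin pair, $y$ is adjacent to $j$, $x\prec y$, and $j$ is not last in its class. For each $y$, this has probability at most $\frac38$. The bounds follow, since $d+1+\frac38d\le\frac{15}8d$ for $d\ge2$. □

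In the next two lemmas, $C$ is a component of $Q_t$ with $c$ vertices and $e$ edges, and $\mu=e-c+1$. We count the edges inside $C\cup\{*\}$. The proofs also show that no edge joins different components of $Q_t$, and that the count is zero when $c=1$.

**Lemma 7.** *For $h_1$, the count is at most $e+c$. For $h_2$, it is at most $1$ if $c=2$, and its expectation is at most $\frac54e+c$ if $c\ge3$.*

*Proof.* Compatible singletons give only edges of $Q_t$. If $x$ is isolated, the only subset of $O$ compatible with $\{x\}$ is $\{x\}$. This proves the claim for $h_1$.

The two elements of a twin pair are either adjacent or both isolated. Thus, if $c\le2$, a singleton or twin pair meeting $C$ is compatible, among subsets of $O$, only with singletons and twin pairs. So $h_2$ has no edge from $C$ to $*$ in this case.

A new edge $xx'$ of $h_2$ within $O$ requires distinct twin pairs $\{x,y\}$ and $\{x',y'\}$ with $xy',x'y\in E(Q_t)$. These four vertices lie in one component. Each such candidate uses two edges, and each edge serves at most two candidates. So $C$ has at most $e$ candidates. Each appears only if $x\prec y$ and $x'\prec y'$, which has probability $\frac14$. □

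**Lemma 8.** *For $h_3$, the expected count is at most $2e-g(c)$, where $g(c)=\frac c2-1$ for $2\le c\le4$, and $g(c)=\frac c2-2$ for $c\ge5$.*

*Proof.* Consider the lists just before $P_i$ is fixed. Following a path from $u_i$ and using compatibility, we obtain for every $\tau\ge1$:

(†) if $z\in P_i(\tau)$, then $h(z)$ lies in the component of $i$ in $Q_\tau$, and $L(z)$ meets the component of $i'$ in $Q_\tau$.

In particular, every list in $P_i$ meets $Y_i$ at that time.

Say that $i\in C$ *escapes* if some arc of $\Gamma$ from $i$ leaves $C$, or equivalently if $\sigma_i\le t$. Let $s$ be the number of escaping vertices. If $c\le4$, then $s\ge1$, since the classes in $O$ have at least five elements.

Suppose that $i$ is the only escaping vertex. By (†), $h(z)$ escapes for every $z\in P_i(t)$, so $h(z)=i$. Thus $\tau_i\le t$, and no edge of weight at least $t$ joins $P_i$ to the rest of $U$. This settles the case $c=1$. In general, there are at most $c$ edges from $C$ to $*$, and at most $c-1$ if $s=1$.

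Now suppose that an edge of weight at least $t$ joins $P_i$ to $P_j$, where $j\prec i$. Then $ij\in E(Q_t)$. When $P_i$ was chosen, the lists in $P_j$ were already $\{j\}$. By compatibility, $j$ belongs to
$$J_i=\{j\in O:\ ij\in E(Q_t),\ j\in N[Y_i]\}.$$
This set does not depend on $\prec$. The expected number of edges inside $C$ is therefore at most $\frac12\sum_{i\in C}|J_i|$. We claim that
$$\sum_{i\in C}|J_i|\le c-s+4\mu.\tag{2}$$

If $i$ escapes, then $Y_i$ is disjoint from $C$, and $J_i$ is empty. For the other vertices, use Kruskal's algorithm to obtain a forest $F$ on $O$ that spans every component of every $Q_\tau$. Then $Y_i$ is a subtree of $F[C]$ avoiding $i$. Set aside the neighbour of $i$ on the $F$-path to $Y_i$, and charge every other $j\in J_i$ as follows.

- If $ij\notin F$, charge the edge $ij$.
- Otherwise, $i$ separates $j$ from $Y_i$ in $F$. There is then an edge $jy\notin F$ with $y\in Y_i$, and we charge it. Here $i$ is the second vertex on the $F$-path from $j$ to $y$, so the oriented edge $jy$ determines $(i,j)$.

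Each of the $\mu$ edges of $C$ outside $F$ is charged at most twice in each way. This proves (2).

The expected count is thus at most $\frac32c+2\mu=2e-\frac c2+2$. This bound improves by $\frac32$ if $s=1$, and by $\frac s2\ge1$ if $s\ge2$. □

**Proof of the Approximation Ratio.**

**Theorem 3.** *For every fixed $k$, Algorithm 2 is a $1.99$-approximation for the weighted problem without fixed vertices.*

*Proof.* Choose $h_1,h_2,h_3$ with probabilities $0.10$, $0.12$ and $0.78$. By (1), it suffices to prove the ratio at each level, for each group of edges.

For edges with two closed ends, use Lemma 5. In Lemma 6, only $d=1$ needs checking, and
$$0.10\cdot\tfrac74+0.12\cdot\tfrac{17}8+0.78\cdot2=1.99.$$
By Lemmas 7 and 8, a component of $Q_t$ with $c=2$ contributes at most $0.10\cdot3+0.12+0.78\cdot2=1.98$. For $c\ge3$, since $e\ge c-1$, it contributes at most
$$1.81e+0.22c-0.78g(c)\le1.99e+\big(0.04c+0.18-0.78g(c)\big).$$
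The bracket equals $-0.09$, $-0.44$ and $-0.01$ for $c=3,4,5$, and it decreases from then on. □

### 4.3 The Unweighted Case

**Theorem 4.** *For every fixed $k$, the unweighted problem without fixed vertices has a polynomial-time $\frac32$-approximation.*

*Proof.* If $G$ has an independent set of size $k-1$, make its vertices singleton clusters and put all other vertices in the last cluster. This costs $k-1$, which is optimal because $G$ is connected.

Otherwise, let $h$ be optimal. By enumeration, we may assume that we know $H=H_1$ and a maximal independent set $I_i$ of each cluster. Give the vertices of $I_i$ the list $\{i\}$. Give every other vertex the list of those $i$ for which it has a neighbour in $I_i$. These lists contain the values of $h$, and after propagation each list is a clique of $H$.

Partition $E(H)$ into as few *blocks* as possible, where a block is a set of at least $2\nu-3$ edges spanning $\nu$ vertices. A single edge qualifies. Call a graph on $\nu$ vertices *tight* if it has $2\nu-3$ edges and each subgraph on $\nu'\ge2$ vertices has at most $2\nu'-3$ edges.

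Every tight subgraph $T$ of $H$ lies in one block. To see this, let $T$ have $\nu$ vertices. Let the blocks meeting $E(T)$ have $\nu_1,\nu_2,\dots$ vertices, of which $\nu_1',\nu_2',\dots$ lie in $T$. Their union has at most $\nu+\sum(\nu_j-\nu_j')$ vertices. Since $\sum(2\nu_j'-3)\ge2\nu-3$, it has at least $2\nu-3+2\sum(\nu_j-\nu_j')$ edges. So it is a block, and minimality applies.

The following graphs are tight: a triangle, two triangles sharing an edge, and two disjoint triangles joined by three edges that do not all share an end. In particular, every clique with at least three vertices lies in one block.

In each block $R$, choose a vertex $r_R$ and join it to all other vertices of $R$. If $R$ spans $\nu$ vertices, this adds at most $\nu-2<|R|/2$ edges. Call the resulting graph $H'$. We use 2-SAT [12] to find a partition whose adjacent clusters are adjacent in $H'$.

If $|L(v)|\le2$, the statements $[v=i]$ for $i\in L(v)$ are literals or constants. If $|L(v)|\ge3$, then $L(v)$ lies in a block $R$, and we give $v$ the *default* value $r_R$. We create a variable $[v=i]$ for each $i\in L(v)\setminus\{r_R\}$, and allow at most one of them to be true. The vertex takes its default when all are false. Call a value of $v$ *explicit* if it is not its default.

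For each edge $uv$, we exclude each pair of distinct values that are non-adjacent in $H'$, by a clause that $h$ satisfies.

- *Two explicit values $i,j$.* Use $\neg[u=i]\vee\neg[v=j]$.
- *An explicit value $i$ of $u$ and the default $r_R$ of $v$.* Then $i$ is not a vertex of $R$. It has a neighbour $j\in L(v)$ in $H$ by compatibility, and only one, since two would put $i$ in $R$. Also $j\ne r_R$. Use $[u=i]\Rightarrow[v=j]$.
- *Two defaults $r_R,r_{R'}$.* Here $R\ne R'$. If the lists were disjoint, compatibility would give two triangles joined by three edges not all sharing an end, forcing $R=R'$. So the lists have a common element $i$. It is unique, since $R$ and $R'$ share no edge. It differs from both defaults, since these are non-adjacent in $H'$. No edge of $H$ joins $L(u)\setminus\{i\}$ to $L(v)\setminus\{i\}$, as it would form a triangle meeting both blocks. Use $[u=i]\vee[v=i]$.

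The formula is satisfiable. Any solution puts $I_i$ in cluster $i$ and costs at most $|E(H')|\le\frac32|E(H)|$. □

## 5 Conclusion

For each fixed $k\ge4$, the approximation threshold with fixed vertices is $2-\frac3k$, unless $\mathcal P=\mathcal{NP}$. This exceeds the ratio of Theorem 3 when $k>300$, and that of Theorem 4 when $k\ge7$. In these ranges, reducing to the version with fixed vertices loses approximation quality.

We have not determined the threshold without fixed vertices. The constant $1.99$ has not been optimized, and we prove no lower bound matching $1.99$ or $\frac32$.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.
2. L. Barto, J. Bulín, A. Krokhin, and J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM*, 68(4), 2021.
3. A. Beikmohammadi and A. A. Bulatov. Discrete homotopy and promise constraint satisfaction problem. arXiv:2512.05120, 2025.
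4. O. Borůvka. O jistém problému minimálním. *Práce Moravské přírodovědecké společnosti*, 3, 1926.
5. V. Dalmau and J. Pearson. Closure functions and width 1 problems. In *Proceedings of CP*, 1999.
6. T. Feder and P. Hell. List homomorphisms to reflexive graphs. *J. Combin. Theory Ser. B*, 72(2), 1998.
7. T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.*, 28(1), 1998.
8. A. Krokhin, J. Opršal, M. Wrochna, and S. Živný. Topology and adjunction in promise constraint satisfaction. *SIAM J. Comput.*, 52(1), 2023. arXiv:2003.11351.
9. G. Laman. On graphs and rigidity of plane skeletal structures. *J. Engrg. Math.*, 4, 1970.
10. G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In *Proceedings of FOCS*, 1985.
11. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.
12. T. J. Schaefer. The complexity of satisfiability problems. In *Proceedings of STOC*, 1978.
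13. R. Watrigant, M. Bougeret, R. Giroudeau, and J.-C. König. Sum-max graph partitioning problem. In *Proceedings of ISCO*, pages 297–308, 2012.
14. R. Watrigant, M. Bougeret, R. Giroudeau, and J.-C. König. On the sum-max graph partitioning problem. *Theoret. Comput. Sci.*, 540–541, 2014.
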